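# Pooled Coverage in Diffusion Guidance: A Classifier-Free Barrier and the Minimax Value of Captions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance methods are compared by plotting condition consistency against FID, a statistic of the samples pooled over all conditions. Existing information-theoretic analyses instead charge a KL cost to each condition separately, and find that a tilted distribution is optimal. We determine the worst-case trade-off when the KL cost is charged to the pooled distribution and model access is exact. Allow a sampler an average of $m$ calls to a captioner, which draws a condition given an image. For the log-posterior loss, its minimax regret against policies with density ratio at most $B\ge m+1$ to the data is $\log\frac{B}{m+1}$, up to an additive $O(\log\log 3B)$. The lower bound allows unlimited computation and any fixed number of negative prompts. The upper bound comes from a recursive rejection rule that takes the tilt as its proposal. We also show that a sampler using only the conditional and unconditional models can exceed the unguided Bayes accuracy by at most four times its worst-case pooled total variation error, and that four is optimal. For bounded losses, a captioner removes this barrier with a number of calls independent of the dimension and of the number of conditions.

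## 1 Introduction

Conditional diffusion models (Song et al., 2021) are usually sampled with classifier-free guidance (CFG; Ho & Salimans, 2022). A larger guidance weight makes samples agree better with their condition and eventually moves them away from the data. Much effort has gone into improving this consistency–coverage trade-off, for example by limiting guidance to an interval of noise levels (Kynkäänniemi et al., 2024) or by optimal control (Azangulov et al., 2025).

Chen, Xu, and Bu (2026) give the trade-off an objective. Its minimizer is the clean reference $p_0(x)p_0(y\mid x)^\lambda$, suitably normalized, and they fit guidance schedules to this reference. Metzer et al. (2026) likewise identify the tilt as the optimal frontier. CFG does not generally sample the tilt (Bradley & Nakkiran, 2024; Chidambaram et al., 2024), and several methods correct it toward that target (Skreta et al., 2025; Moufad et al., 2025).

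There is a gap between this theory and the way guidance is evaluated. The objective of Chen et al. measures coverage one condition at a time. Their experiments use FID, which mixes all conditions before comparing with the data. Changes made for different conditions can cancel in the mixture. In their own two-Gaussian example, perfect classification accuracy is possible without changing the pooled distribution at all (Section 2.2). Optimality of the tilt therefore does not settle the following question:

> ***How much pooled coverage must an inference-time method give up for consistency, and what information would let it give up less?***

We answer this in the minimax sense, assuming exact access to the model. The obstacle is coordination. Each condition moves toward images that suit it, without knowing how many other conditions are moving toward the same images. A captioner supplies this information at a rate that we determine. Our contributions are:

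- **A minimax law (Theorem 1).** For the log-posterior loss and $m$ captions on average, the worst-case regret against policies with density ratio at most $B\ge m+1$ is $\log\frac B{m+1}\pm O(\log\log 3B)$. Up to that error, each doubling of $m+1$ recovers one bit.
- **A barrier for classifier-free methods (Theorems 2 and 3).** An accuracy gain of $g$ over the unguided Bayes accuracy forces pooled total variation error $g/4$ in the worst case over data with the same image marginal. For every sampler with fixed query budgets, there are also data with no trade-off on which it does essentially no better than the tilt.
- **Samplers that cross the barrier (Theorems 4 and 5).** The first attains the minimax law, given samples and density ratios of the tilt. The second needs only unguided samples, captions, and loss values. For bounded losses and fixed $B$, it has arbitrarily small regret with a large but dimension-free number of calls.

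## 2 Preliminaries

### 2.1 Classifier-Free Guidance and the Clean Reference

Let $P$ be the law of $(X,Y)$ on $\mathbb R^D\times\mathcal Y$, where $\mathcal Y$ is a countably infinite set of possible conditions. We write $p_0$ and $p(y)$ for its marginals, and $p_0(\cdot\mid y)$ and $p_0(y\mid x)$ for its conditionals. CFG samples with the field $(1-w_t)s_t^{\rm un}+w_ts_t^{\rm con}$, where the two scores belong to the Gaussian smoothings of $p_0$ and $p_0(\cdot\mid y)$.

A *policy* $Q$ is a joint law whose $Y$-marginal is $p(y)$. Its *pooled law* $\bar Q$ is its $X$-marginal. When $Q\ll P$, write

$$
f_Q=\frac{dQ}{dP},\qquad \bar f_Q=\frac{d\bar Q}{dp_0}=\mathbb E_P[f_Q\mid X].
$$

Consistency is measured by a loss $c(x,y)\ge0$ with $\mathbb E_Pc<\infty$. The main example is the *log-posterior loss*

$$
c(x,y)=-\beta\log p_0(y\mid x),\qquad \beta=\lambda-1>0. \tag{1}
$$

Multiples of classification error or CLIP distance are other examples. All logarithms are natural.

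For the loss (1) and $H(Y)<\infty$, Bayes' rule shows that the objective of Chen et al. equals $H(Y)$ plus

$$
\mathcal L(Q)=\mathbb E_Qc+\mathrm{KL}(Q\,\|\,P).
$$

The minimizer of $\mathcal L$ is the *reference* $G$, whose density is

$$
\gamma(x,y):=f_G(x,y)=\frac{e^{-c(x,y)}}{Z(y)},\qquad Z(y)=\mathbb E_P[e^{-c}\mid Y=y]. \tag{2}
$$

Under (1), $G(x\mid y)\propto p_0(x)p_0(y\mid x)^\lambda$.

### 2.2 How Pooling Changes the Trade-off

Take two equally likely classes with laws $\mathcal N(\pm\mu,\Sigma)$, $\mu\ne0$. Let $Q(\cdot\mid y)$ be $p_0$ conditioned on the half-space $\{p_0(y\mid x)>1/2\}$. Each half-space has mass $1/2$, so $\bar Q=p_0$ and the population FID is zero. The Bayes classifier labels every sample correctly, and $f_Q\le2$.

The term $\mathrm{KL}(Q\|P)$ penalizes this policy although the distribution of images has not changed. We will charge only $\mathrm{KL}(\bar Q\|p_0)$.

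### 2.3 What a Sampler Can See

A sampler knows $p_0$, receives $Y\sim p(y)$, and returns an image. Its output policy is denoted by $q$. It has unlimited computation and two kinds of query.

- *Opening* a condition $y'$ reveals $p(y')$, $p_0(\cdot\mid y')$, and $c(\cdot,y')$. This is at least as informative as any number of conditional score evaluations for $y'$.
- A *caption call* at $x$ returns an independent draw from the posterior $p_0(\cdot\mid x)$ on $\mathcal Y$.

The input condition and all returned captions may be opened for free. Other openings, such as negative prompts, are called *blind*. An *$(m,M)$-sampler* makes at most $m$ caption calls and $M$ blind openings in expectation, on every data law. The expectation includes the random input condition.

A sampler is *classifier-free* if its output law is a function of $(y,p(y),p_0,p_0(\cdot\mid y))$. A fixed external classifier or reward may be built into this function. The class contains CFG with any schedule determined by these inputs, nonlinear and state-dependent guidance, particle correctors, best-of-$n$, and exact sampling of the clean reference.

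## 3 An Information-Theoretic Analysis of Pooled Coverage

### 3.1 Objective and Minimax Law

The pooled objective and its benchmark are

$$
\mathcal F(Q)=\underbrace{\mathbb E_Qc}_{\text{consistency}}+\underbrace{\mathrm{KL}(\bar Q\,\|\,p_0)}_{\text{pooled coverage}},\qquad
\mathrm{OPT}_B=\inf_{Q:\ f_Q\le B}\mathcal F(Q).
$$

The parameter $B\ge1$ limits how selective a competitor may be. For example, every rule that chooses one of $B$ unguided samples has $f_Q\le B$, even if it knows all of $P$.

Fix $\beta>0$, a dimension $D\ge1$, and any finite $M\ge0$. For the loss (1), define

$$
\mathrm{Reg}(B,m)=\inf_{(m,M)\text{-samplers}}\ \sup_P\ \big[\mathcal F(q)-\mathrm{OPT}_B\big],
$$

where $P$ ranges over data laws with finitely many conditions.

**Theorem 1 (Minimax law).** *Let $m\ge0$ be an integer, let $B\ge m+1$, and put $R=\log\frac B{m+1}$. Then*

$$
R-\log(1+R)-1\ \le\ \mathrm{Reg}(B,m)\ \le\ R+3\log\big(2+\log(m+1)\big)+8.
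$$

*For $m=0$, the reference $G$ has regret at most $\log B$ on every data law.*

The proof is in Appendix F. The bounds do not depend on $\beta$, $D$, or $M$.

The case $m=0$ gives a new justification for the clean reference. Without captions it is minimax optimal for pooled coverage, up to $\log(1+\log B)+1$. With captions, the worst-case regret falls by about $\log(m+1)$.

### 3.2 Classifier-Free Samplers

One might hope for a safe classifier-free method, which improves consistency on some data and never distorts the pooled law. The next theorem rules this out for classification accuracy. Let

$$
\mathrm{Acc}^*(P)=\mathbb E_{p_0}\max_yp_0(y\mid X)
$$

be the Bayes accuracy on unguided samples.

**Theorem 2 (Accuracy requires worst-case distortion).** *Fix $p_0$ and a classifier-free sampler. Let $\delta$ be the supremum of $\mathrm{TV}(\bar q,p_0)$ over data laws with image marginal $p_0$ and finitely many conditions. For every such law $P$ and every classifier $\hat y$,*

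$$
q\big(\hat y(X)=Y\big)\le\mathrm{Acc}^*(P)+4\delta.
$$

*If $p_0$ is nonatomic, the constant $4$ cannot be reduced.*

The proof is in Appendix C. The gain and the distortion may occur on different data laws. The sampler cannot tell whether the other conditions will compensate for the mass it moves.

### 3.3 Samplers with Few Captions

The lower bound in Theorem 1 uses data on which the trade-off is entirely due to missing information.

**Theorem 3 (Hidden optimal policies).** *Fix a nonatomic $p_0$, $\beta>0$, integers $r_1>\dots>r_L\ge1$, positive rationals $\mu_1,\dots,\mu_L$ summing to one, and a rational $\eta\in(0,1)$. Put $c_j=\beta\log(r_1/r_j)$. For every $(m,M)$-sampler with finite budgets and every $\varepsilon>0$, there is a data law with image marginal $p_0$ and finitely many equally likely conditions that has the following properties. Here $c$ is the loss (1) and $\underline c$ is its minimum.*

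1. *Given any condition, $c-\underline c$ has law $(1-\eta)\sum_j\mu_j\delta_{c_j}+\eta\delta_0$.*
2. *Some policy has $f_Q\le1/\eta$, $\bar Q=p_0$, and $c=\underline c$ almost surely.*
3. *The sampler satisfies*

$$
\mathcal F(q)-\underline c\ \ge\ -\log\sum_j\mu_je^{-c_j}-\frac{c_L(m+1)\eta}{\mu_1}-\varepsilon. \tag{3}
$$

The proof is in Appendix D. By property 2, maximal consistency is possible at no cost in pooled coverage. By property 1, the first term on the right of (3) is at least $\mathcal L(G)-\underline c$. Thus, for small $\eta$, the sampler's pooled objective is essentially no lower than the per-condition objective of the tilt.

In the construction, almost all of the best images for a condition lie in a set of *hubs* that attracts every condition. The remaining best images are spread evenly over the data. They look exactly like hubs to a sampler that sees only one condition.

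## 4 Caption-Guided Sampling Algorithms

### 4.1 Attaining the Minimax Law

Our first sampler proposes an image from $G$ and rejects it if a simulated rival condition has already claimed it. Rivals are found by captioning the image. A rival makes a claim only if it has not accepted an earlier image, which is decided recursively. Nothing is stored between requests.

Let $\kappa(x,y)=\lceil\log\gamma(x,y)\rceil$. Claims are made on *slots* $(x,k)$ with $k\in\mathbb Z$. A *race* has a patience $n>0$ and a caption rate $\rho>0$, and consists of the following two procedures. Every call uses fresh randomness.

> **Seek$(y,t)$.** Draw an exponential time $\tau$ of mean $n$ and a Poisson process of rate $1$ on $(0,\infty)$. At each point $s<\min(t,\tau)$, in increasing order:
>
> - draw $x\sim G(\cdot\mid y)$;
> - if Free$(x,\kappa(x,y),s)$ is true, return $x$.
>
> If no image is returned, return *quit* when $\tau\le t$ and *waiting* otherwise.

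> **Free$(x,k,t)$.** Draw a Poisson process of rate $\rho$ on $(0,\infty)$. At each point $s<t$, in increasing order:
>
> - draw a caption $y'\sim p_0(\cdot\mid x)$;
> - if $\kappa(x,y')=k$, call Seek$(y',s)$ with probability $\gamma(x,y')e^{-k}$;
> - if that call is made and returns *waiting*, return false.
>
> If all points have been processed, return true.

> **Algorithm 1: Guidance with rival captions.** Input: a condition $y$ and a budget $m\ge1$.
>
> 1. Set $J=\max(1,\lceil\log m\rceil)$.
> 2. For $j=1,\dots,J$, run Seek$(y,\infty)$ with $n_j=me^{-j}$ and $\rho_j=e^j/J$.
> 3. Return the image from the largest $j$ that produced one. If every race quits, return a fresh draw from $G(\cdot\mid y)$.

Its guarantee is expressed by the functional

$$
\mathcal L_m(Q)=\mathbb E_Q\left[c+\log\Big(\bar f_Q(X)+\frac{f_Q(X,Y)}m\Big)\right].
$$

The per-condition density ratio is discounted by a factor of $m$, while the pooled ratio is charged in full.

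**Theorem 4 (Guarantee on every data law).** *Let $c\ge0$ with $\mathbb E_Pc<\infty$, and let $m\ge1$. Averaged over $Y\sim p(y)$, Algorithm 1 uses at most $m$ captions and $m+1$ draws from $G$ in expectation. Its output satisfies $q\le(m+1)G$ and*

$$
\mathcal F(q)\ \le\ \inf_{Q\ll P}\mathcal L_m(Q)+3\log(2+\log m)+6.
$$

The proof is in Appendix E. The algorithm knows neither the competitor $Q$ nor the bound $B$.

**Remark (Starting from a CFG schedule).** The same proof applies to any policy $G$ with $\mathrm{KL}(G\|P)<\infty$ that can be sampled and whose density $\gamma$ can be evaluated. The guarantee then holds for the implicit loss $c=-\log\gamma$, against competitors under which this loss is integrable. For deterministic CFG with exact scores and a positive noise cutoff, Jiang & Ma (2026) express $\gamma$ as a path integral under their regularity assumptions.

### 4.2 Removing the Additive Loss

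The additive term in Theorem 4 matters when the desired distortion is small. Our second sampler removes it at a larger cost.

Fix an integer $d\ge2$ and consider the $d$-regular tree, with vertices alternating between conditions and images. Label the root with the input condition. Label the children of a condition with independent unguided images, and the children of an image with independent captions.

Write $e=(u,v)$ for an edge from a condition vertex to an image vertex, and $c(e)$ for the loss of its two labels. For edge weights $g$, let $\bar g(v)$ be their average around $v$. Starting from $g_0=1$, set

$$
g_{t+1}(e)=\frac{g_t(e)\exp(-c(e))}{\bar g_t(v)\,Z_t(u)}, \tag{4}
$$

where $Z_t(u)$ makes the new weights average to one around $u$. After $T$ steps, choose an edge at the root with probability $g_T(e)/d$ and return its image.

The first step is importance resampling toward the clean reference. Later steps divide by an estimate of the total demand for each image.

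**Theorem 5 (Vanishing regret).** *Suppose $0\le c\le A$. Let $d\ge\max(2,B)$, $T\ge1$, and $\xi=\sqrt{B/d}$. The tree sampler uses at most $d^{2T}$ unguided samples and captions in total. On every data law,*

$$
\mathcal F(q)\le\mathrm{OPT}_B+\frac{\log(B+1)}T+\xi\Big(A+1+\log\frac{B+1}\xi\Big).
$$

The proof is in Appendix G. Together with Theorem 2, it separates samplers with a captioner from classifier-free samplers.

**Corollary 1 (Safe guidance).** *Fix a classifier $\hat y$, $B\ge1$, and $\varepsilon\in(0,1]$. There is a sampler, whose number of unguided samples and captions depends only on $B$ and $\varepsilon$, with the following properties on every data law. It has $\mathrm{KL}(\bar q\|p_0)\le2\varepsilon$, and its accuracy is at most $\varepsilon$ below that of any policy with $\bar Q=p_0$ and $f_Q\le B$.*

*Proof.* Take $c=\varepsilon\mathbf 1\{\hat y(x)\ne y\}$, and choose $d,T$ so that the error in Theorem 5 is at most $\varepsilon^2$. Comparison with $P$ gives the KL bound. Comparison with $Q$ gives the accuracy bound. ∎

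## 5 Conclusion

When coverage is measured on pooled samples, part of the consistency–coverage trade-off comes from the sampler's ignorance of other conditions. Under exact model access, the worst-case size of this part is $\log\frac B{m+1}$, up to a doubly logarithmic term. Without captions, the clean reference is nearly minimax optimal, so no schedule or corrector can substantially improve on its worst-case guarantee. With captions, it serves as the proposal for a nearly minimax optimal sampler.

## Appendix A: Limitations

We assume that the generator and captioner are exact conditionals of one joint law, and we report no experiments. Like FID, pooled KL depends only on the pooled law, but our lower bounds are not lower bounds on FID. Pooled coverage also does not measure diversity within a condition. The constraint $f_Q\le B$ applies to the competitor; for Algorithm 1, concentration within a condition is controlled by $q\le(m+1)G$.

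The lower bounds are worst-case statements and use many conditions. Structured data may be easier. Theorem 4 counts draws from $G$ but not the cost of producing them or of evaluating $\gamma$. We do not claim that the number of calls in Theorem 5 is optimal.

## Appendix B: Additional Related Work

Analyses of inference-time alignment compare policies one prompt at a time (Beirami et al., 2024; Huang et al., 2025; Verdun et al., 2025). Our density-ratio benchmark follows that literature, and the tree sampler with $T=1$ is soft best-of-$n$. Hubs are a known problem in retrieval (Radovanović et al., 2010), where scores are corrected using other queries (Bogolin et al., 2022). The logarithm in $\mathcal L_m$ has the form of a channel resolvability bound (Hou & Kramer, 2013).

The race adapts the recursive simulation of random greedy matching due to Nguyen & Onak (2008). Yoshida et al. (2009) bounded its average cost by counting the calls made into each location, and Behnezhad (2021) obtained the bound $O(\bar d\log n)$ for graphs with $n$ vertices and average degree $\bar d$. We use the same counting viewpoint. Exponential patience lets us bound these counts by hazard rates, with no dependence on the size of the space.

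Theorem 5 combines the standard analysis of relatively smooth mirror descent (see Aubin-Frankowski et al., 2022) with local simulation as in Parnas & Ron (2007). Covers of large girth are a standard tool for lower bounds on local algorithms (Kuhn et al., 2016). Theorem 2 compares different decompositions of one mixture, as does Gisin's (1990) argument against nonlinear quantum dynamics.

## Appendix C: Proof of Theorem 2

Let $P$ have conditions $1,\dots,K$, and write $h_y(x)=p_0(y\mid x)$. We may assume that $\hat y$ takes values in these conditions, since reassigning its other values can only increase accuracy. Put $A_y=\{\hat y=y\}$ and $\nu_y=p(y)q(\cdot\mid y)$. The sampler's accuracy is $\sum_y\nu_y(A_y)$.

**Replacing conditions.** Fix an integer $N$. Partition $\mathbb R^D$ into finitely many cells $C$ on which every $\lfloor Nh_y\rfloor$ has a constant value $n_{yC}$. For each cell, choose uniformly at random disjoint sets $I_{yC}\subseteq\{1,\dots,N\}$ of sizes $n_{yC}$.

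Introduce new conditions $(C,i)$ with posterior $\mathbf 1_C/N$, and new conditions $y^\circ$ with posterior $h_y-\lfloor Nh_y\rfloor/N$. Discard those of probability zero. The *replacements* of $y$ are $y^\circ$ and all $(C,i)$ with $i\in I_{yC}$. Their posteriors sum to $h_y$.

For $S\subseteq\{1,\dots,K\}$, let $P_S$ keep the conditions in $S$ and replace all others. Every $P_S$ has image marginal $p_0$. Because the sampler is classifier-free, its output on a condition is the same in every one of these laws that contains that condition.

Let $\nu_y'$ be the sum of the output laws on the replacements of $y$, weighted by their probabilities. The pooled output under $P_S$ is

$$
\bar q_S=\sum_{y\in S}\nu_y+\sum_{y\notin S}\nu_y'.
$$

**A random test set.** Draw independent uniform signs $\zeta_y$. Set $S=\{y:\zeta_y=1\}$ and $A_S=\bigcup_{y\in S}A_y$. Then

$$
\mathbf 1_{A_S}=\tfrac12+\tfrac12\sum_y\zeta_y\mathbf 1_{A_y},\qquad
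\bar q_S=\tfrac12\sum_y(\nu_y+\nu_y')+\tfrac12\sum_y\zeta_y(\nu_y-\nu_y').
$$

Since $\bar q_S-p_0$ has total mass zero,

$$
\delta\ \ge\ \mathbb E_\zeta\big[(\bar q_S-p_0)(A_S)\big]=\tfrac14\sum_y\big(\nu_y(A_y)-\nu_y'(A_y)\big).
$$

Now average over the sets $I_{yC}$. Each $y^\circ$ has probability at most $1/N$, and $i\in I_{yC}$ with probability $n_{yC}/N$. Writing $q_{C,i}$ for the output law on $(C,i)$, we obtain

$$
\mathbb E\sum_y\nu_y'(A_y)\le\frac KN+\sum_{C,i}\frac{p_0(C)}N\sum_y\frac{n_{yC}}Nq_{C,i}(A_y)
\le\frac KN+\sum_Cp_0(C)\max_y\frac{n_{yC}}N.
$$

The last sum is at most $\mathrm{Acc}^*(P)$. Letting $N\to\infty$ proves the inequality.

**Sharpness.** Partition the space into cells $C_{yz}$ of equal $p_0$-mass, indexed by ordered pairs $y\ne z$ in $\{1,\dots,K\}$. On $C_{yz}$, let $h_y=h_z=1/2$ and $\hat y=y$. Then $\mathrm{Acc}^*(P)=1/2$ and $p(y)=p_0(A_y)=1/K$.

Consider the sampler that outputs $p_0(\cdot\mid A_y)$ when its input is a condition $y\le K$ with exactly this posterior, and is unguided otherwise. Its accuracy on $P$ is one.

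On any data law with image marginal $p_0$, let $S$ be the set of conditions that it recognizes. On $C_{yz}$, the density of $\bar q-p_0$ with respect to $p_0$ is $\frac12(\mathbf 1_{y\in S}-\mathbf 1_{z\in S})$. Therefore

$$
\delta\le\max_S\frac{|S|(K-|S|)}{2K(K-1)}\le\frac K{8(K-1)}.
$$

The gain is $1/2$, and the bound on $\delta$ tends to $1/8$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Construction

Start with a bipartite multigraph having one condition vertex and $N$ image vertices, of which $\mu_jN$ belong to *stratum* $j$. Join each image vertex of stratum $j$ to the condition vertex by

- $(1-\eta)W/r_j$ *ordinary* edges of weight $r_j$, and
- $\eta W/r_1$ *extra* edges of weight $r_1$.

Choose $N$ and $W$ so that all these counts are integers. Each image vertex has total weight $W$.

Every finite connected multigraph has finite covers of arbitrarily large girth; this is a standard consequence of the residual finiteness of free groups. Take such a cover, keeping edge weights and types, and then take many disjoint copies of it. The sizes are chosen in D.2.

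Partition $\mathbb R^D$ into cells of equal $p_0$-mass, one for each image vertex. Assign cells to image vertices and names $1,\dots,K$ to the $K$ condition vertices by independent uniform bijections. On a cell, let $p_0(y\mid x)$ be the weight of its edge to $y$ divided by $W$, or zero if there is no edge. All conditions are equally likely, and property 1 holds.

Let $Q$ be $P$ conditioned on the extra edges. These edges carry a fraction $\eta$ of the weight at every vertex. Hence $Q$ has the same two marginals as $P$, and property 2 follows.

Call an edge *top* if its weight is $r_1$. Call it *hidden* if it is top and its image vertex lies outside stratum 1. The numbers of such edges at each condition vertex satisfy

$$
n_{\rm top}=\frac{NW}{r_1}\big(\eta+(1-\eta)\mu_1\big),\qquad
n_{\rm hid}=\frac{NW}{r_1}\eta(1-\mu_1)\le\frac\eta{\mu_1}n_{\rm top}.
$$

If $q$ puts mass on a non-edge, then $\mathcal F(q)=\infty$. Otherwise, let $j(x)$ be the stratum of $x$. The value of $c-\underline c$ is zero on hidden edges and $c_{j(x)}$ on all other edges. The Gibbs variational inequality gives

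$$
\begin{aligned}
\mathcal F(q)-\underline c
&\ge\mathbb E_{\bar q}\,c_{j(X)}+\mathrm{KL}(\bar q\|p_0)-c_L\,q(\text{hidden})\\
&\ge-\log\sum_j\mu_je^{-c_j}-c_L\,q(\text{hidden}).
\end{aligned}\tag{5}
$$

### D.2 The Probability of Finding a Hidden Edge

Probabilities in this subsection include the two random bijections. Call the input vertex the root. Count the final output as one more caption call, and assume that the root and every caption are opened immediately.

An *operation* is a caption call or a blind opening. A *hit* is a caption call at a cell joined to the root by a hidden edge. It suffices to bound the probability of a hit.

For an integer $H$, the probability of more than $H$ operations is at most $(m+M+1)/H$. We consider only the first $H$ operations and take the girth larger than $2H+2$.

Say that an *accident* occurs if an opened condition other than the root is adjacent to a neighbor of the root that has not been captioned. We first show that accidents can be made arbitrarily unlikely.

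A query to a name or cell that has not appeared before lands uniformly among the unseen vertices of that type. (Opening a name outside $1,\dots,K$ reveals nothing.) The number of vertices seen in $H$ operations is bounded independently of the number of copies. So the probability that any such query lands in the root's copy tends to zero as the number of copies grows.

If none does, every opened condition in that copy is joined to the root by a path of length at most $2H$ whose image vertices have all been captioned. An accident would then close a cycle of length at most $2H+2$, which is impossible.

Let $E_i$ be the event that the first $i$ operations contain no hit and no accident. On $E_i$, let $U$ be the set of uncaptioned top neighbors of the root. It contains all $n_{\rm hid}$ hidden neighbors and has size at least $n_{\rm top}-H$. The cells of $U$ have appeared only in the opening of the root, where they all have the same weight.

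Fix the root, the condition names, the sampler's randomness, and the captioner's random choices of edges at each vertex. Permuting the cells assigned to $U$ then changes neither the first $i$ responses, nor $U$, nor $E_i$, nor the next query. If that query is a cell of $U$, averaging over these permutations makes its vertex uniform in $U$. Thus

$$
\Pr(E_i,\ \text{operation }i+1\text{ is a hit})\le\frac{n_{\rm hid}}{n_{\rm top}-H}\Pr(\text{operation }i+1\text{ is a caption call}).
$$

Summing over $i<H$ gives

$$
\Pr(\text{hit})\le\frac{(m+1)\,n_{\rm hid}}{n_{\rm top}-H}+\frac{m+M+1}H+\Pr(\text{accident}).
$$

Choose $H$, then $N$, then the cover, and finally the number of copies. The right side can be made smaller than any number exceeding $(m+1)\eta/\mu_1$. Some fixed pair of bijections has $q(\text{hidden})$ no larger than this average. Substitution in (5) proves property 3. ∎

## Appendix E: Proof of Theorem 4

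### E.1 Analysis of One Race

Write $z=(x,k)$ for a slot. We regard a measure on pairs $(x,y)$ as a measure on slot–condition pairs through the map $(x,y)\mapsto((x,\kappa(x,y)),y)$. Define the *capacity measure* on slots by

$$
\nu(dx,k)=\frac{e^k}\rho\,p_0(dx).
$$

**Lemma 1.** *Run Seek$(Y,\infty)$ with $Y\sim p(y)$. It terminates almost surely. Let $\pi$ be the probability that it returns an image.*

1. *The subprobability law of its successful output is at most $nG$, and its slot marginal is at most $\nu$.*
2. *Let $\Xi$ be a measure with $\Xi\le\theta nG$, slot marginal at most $\theta\nu$, and condition marginal at most $p$. Then its total mass satisfies $|\Xi|\le(1+2\theta)\pi$.*
3. *Including all recursive calls, the expected number of draws from $G$ is at most $n$, and the expected number of captions is at most $\rho n$.*

*Proof.* Time arguments decrease along the recursion. Even without early returns, a call with finite time argument $t$ has at most $(\max(1,\rho)t)^r/r!$ descendants at depth $r$ in expectation. These bounds are summable. The root stops by its finite time $\tau$, so the race terminates.

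While running, Seek$(y,\cdot)$ calls Free on slots at a rate $\Pi(y,dz)$, which is the conditional law of the slot under $G$. Likewise, Free$(x,k,\cdot)$ calls Seek on $y$ at rate

$$
\Pi'(z,y)=\rho e^{-k}\gamma(x,y)\mathbf 1\{\kappa(x,y)=k\}\,p_0(y\mid x).
$$

These rates satisfy the balance identity

$$
p(y)\,\Pi(y,dz)=G(dz,y)=\nu(dz)\,\Pi'(z,y). \tag{6}
$$

We also write $\Pi$ and $\Pi'$ for the corresponding integral operators.

Let $a_t(y)$ be the probability that Seek$(y,t)$ returns *waiting*, and let $b_t(z)$ be the probability that Free$(z,t)$ is true. Poisson thinning gives

$$
a_t=e^{-\int_0^tu_sds},\quad u_t=\frac1n+\Pi b_t,\qquad\quad
b_t=e^{-\int_0^tv_sds},\quad v_t=\Pi'a_t. \tag{7}
$$

In particular, $a_t\le e^{-t/n}$, and $b_t$ decreases to a limit $b_\infty$.

*Part 1.* Integrating over the time of acceptance shows that the successful output has density

$$
\omega(z,y)=\int_0^\infty a_t(y)b_t(z)\,dt\le n
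$$

with respect to $G$. By (6) and (7), its slot marginal has density $\int_0^\infty v_tb_t\,dt=1-b_\infty$ with respect to $\nu$. This proves part 1 and also gives

$$
\pi=\int\omega\,dG=\int(1-b_\infty)\,d\nu. \tag{8}
$$

*Part 2.* The probability of quitting on input $y$ is $\alpha(y)=\frac1n\int_0^\infty a_t(y)\,dt$. Since $b_t\ge b_\infty$, we have $\alpha(y)b_\infty(z)\le\omega(z,y)/n$. Hence

$$
1\le\big(1-\alpha(y)\big)+\frac{\omega(z,y)}n+\big(1-b_\infty(z)\big).
$$

Integrate against $\Xi$. By the three assumptions on $\Xi$ and by (8), the three terms contribute at most $\pi$, $\theta\pi$, and $\theta\pi$.

*Part 3.* Consider calls at recursion depth at most $r$ whose time argument exceeds $t$. Let $U_t^r$ be the density, with respect to $p$, of the expected number of such calls to Seek. Let $V_t^r$ be the corresponding density for Free, with respect to $\nu$. Then $U^0_t=1$ and $V^0_t=0$.

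A call whose time argument exceeds $s$ is still running at time $s$ with probability $a_s$ or $b_s$, respectively. Counting its direct subcalls and using (6) gives

$$
U_t^{r+1}=1+\int_t^\infty\Pi(b_sV_s^r)\,ds,\qquad
V_t^{r+1}=\int_t^\infty\Pi'(a_sU_s^r)\,ds.
$$

We claim that $U_t^r\le nu_t$ and $V_t^r\le nv_t$ for every $r$. This holds for $r=0$. If it holds for $r$, then (7) gives

$$
U_t^{r+1}\le1+n\Pi(b_t-b_\infty)\le nu_t,\qquad V_t^{r+1}\le n\Pi'a_t=nv_t.
$$

Let $r\to\infty$. By monotone convergence, the expected numbers of draws and captions are at most

$$
\int\!\!\int_0^\infty a_t\,nu_t\,dt\,dp=n
\qquad\text{and}\qquad
\rho\int\!\!\int_0^\infty b_t\,nv_t\,dt\,d\nu=\rho n\pi,
$$

respectively. ∎

### E.2 Combining the Races

Race $j$ has capacity $\nu_j(dx,k)=Je^{k-j}p_0(dx)$. Since

$$
\sum_{j=1}^J\rho_jn_j=m,\qquad 1+\sum_{j=1}^Jn_j\le m+1,
$$

Lemma 1 gives the two cost bounds and $q\le(m+1)G$.

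By Jensen's inequality, $0\le-\log Z(y)\le\mathbb E_P[c\mid Y=y]$. Thus $\log Z$ is integrable, and $\log\gamma$ is integrable under $G$ and hence under $q$. By (2), $c+\log\gamma=-\log Z(y)$. Its expectation $\mathcal L^*$ is the same under all policies $Q\ll P$.

Let $\mathsf J$ be the index of the race that supplies the output, with $\mathsf J=0$ for the fallback draw. We show that a large $\mathsf J$ lowers the objective, and then that a good competitor forces $\mathsf J$ to be large.

**A large index lowers the objective.** Let $q_j$ be the subprobability law of the output on $\{\mathsf J=j\}$, and let $\ell_j$ be the density of its image marginal with respect to $p_0$. With $\ell=\sum_j\ell_j$, convexity gives

$$
\ell\log\ell\le\sum_{j=0}^J\ell_j\log\ell_j+\ell\log(J+1). \tag{9}
$$

Since $q_0\le G$, conditional Jensen gives $\int\ell_0\log\ell_0\,dp_0\le\int\log\gamma\,dq_0$.

For $j\ge1$, split $\ell_j=\sum_k\ell_{jk}$ by slot level. Lemma 1 gives $\ell_{jk}\le Je^{k-j}$, so

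$$
\sum_{i\le k}\ell_{ji}\le\frac e{e-1}Je^{k-j}\le Je^{k-j+1/2}.
$$

Split the following integral at these partial sums:

$$
\ell_j\log\ell_j=\int_0^{\ell_j}(1+\log s)\,ds\le\sum_k\ell_{jk}\big(k-j+\log J+\tfrac32\big).
$$

Using $\kappa\le\log\gamma+1$, we obtain

$$
\int\ell_j\log\ell_j\,dp_0\le\int\big(\log\gamma-j+\log J+\tfrac52\big)\,dq_j.
$$

Integrate (9), substitute these bounds, and add $\mathbb E_qc$. The result is

$$
\mathcal F(q)\le\mathcal L^*-\mathbb E\mathsf J+\log J+\log(J+1)+\tfrac52. \tag{10}
$$

**A good competitor forces a large index.** Fix $Q\ll P$ with $\mathcal L_m(Q)<\infty$, and put

$$
\phi=\log\gamma-\log(\bar f_Q+f_Q/m).
$$

Then $\phi$ is $Q$-integrable, and

$$
\mathcal L_m(Q)=\mathcal L^*-\mathbb E_Q\phi,\qquad \mathbb E_Qe^\phi\le m\,\mathbb E_Q[\gamma/f_Q]\le m\le e^J. \tag{11}
$$

Let $\Xi_j$ be the restriction of $Q$ to $\{\phi\ge j+\log J\}$. On this set,

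$$
f_Q\le\frac{n_j\gamma}J,\qquad \bar f_Q\le\frac{e^{\kappa-j}}J.
$$

The first inequality gives $\Xi_j\le n_jG/J$. By the second, the slot marginal of $\Xi_j$ at level $k$ has $p_0$-density at most $\bar f_Q\mathbf 1\{\bar f_Q\le e^{k-j}/J\}$, so this marginal is at most $\nu_j/J$.

Apply Lemma 1 with $\theta=1/J$. The success probability of race $j$ satisfies $\pi_j\ge|\Xi_j|-2/J$. The largest successful index is at least the number of successful races. Therefore

$$
\begin{aligned}
\mathbb E\mathsf J
&\ge\sum_{j=1}^JQ(\phi\ge j+\log J)-2\\
&\ge\mathbb E_Q\min(\phi-\log J-1,\,J)-2\\
&\ge\mathbb E_Q\phi-\log J-3-\mathbb E_Q(\phi-J-1)_+.
\end{aligned}
$$

By (11) and the inequality $s_+\le e^{s-1}$, the last expectation is at most $e^{-2}$. Together with (10), this gives

$$
\mathcal F(q)\le\mathcal L_m(Q)+3\log(J+1)+6.
$$

Finally, $J+1\le2+\log m$. ∎

## Appendix F: Proof of Theorem 1

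**Upper bound.** With finitely many conditions, the loss (1) has finite mean. Let $f_Q\le B$. For $m=0$, the reference satisfies

$$
\mathcal F(G)\le\mathcal L(G)\le\mathcal L(Q)\le\mathcal F(Q)+\log B.
$$

For $m\ge1$, Algorithm 1 opens only the input condition and returned captions, so it is an $(m,0)$-sampler. Since $\mathbb E_Q[1/\bar f_Q]\le1$, Jensen's inequality gives

$$
\mathcal L_m(Q)-\mathcal F(Q)=\mathbb E_Q\log\Big(1+\frac{f_Q}{m\bar f_Q}\Big)\le\log\Big(1+\frac Bm\Big)\le R+\log4.
$$

Theorem 4 and $6+\log4<8$ give the claim.

**Lower bound.** If $R=0$, a data law with a single condition has $c=0$, and its regret is nonnegative.

If $R>0$, apply Theorem 3 with $L=2$ and admissible parameters such that

$$
c_2\to R,\qquad\mu_1\to Re^{-R},\qquad\eta\downarrow1/B,\qquad\varepsilon\downarrow0.
$$

Property 2 gives $\mathrm{OPT}_B=\underline c$. In (3), the term $c_2(m+1)\eta/\mu_1$ tends to one, and the limit of $\mu_1+\mu_2e^{-c_2}$ is at most $(1+R)e^{-R}$. Every sampler therefore has worst-case regret at least $R-\log(1+R)-1$. ∎

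## Appendix G: Proof of Theorem 5

By induction, the weights $g_T$ at the root depend only on labels within distance $2T-1$. This neighborhood has at most $d^{2T}$ vertices, which proves the cost bound.

### G.1 Reduction to the Tree

Since $p(y)p_0(dx\mid y)=p_0(dx)p_0(y\mid x)$, moving the root across an edge does not change the law of the labels. This law is therefore invariant under all automorphisms that preserve vertex types. Below, $\mathbb E$ is evaluated at a fixed edge $e=(u,v)$.

A *rule* is a nonnegative measurable edge function $g$ of the labelled tree that commutes with these automorphisms and averages to one around every condition vertex. Each $g_t$ is a rule. It is bounded above and away from zero because $c$ is bounded.

The edges at a vertex are exchangeable. Thus, for every rule $g$ and every equivariant vertex function $\varphi$ for which the expectations exist,

$$
\mathbb E[g\,\varphi(u)]=\mathbb E\varphi(u),\qquad\mathbb E[g\,\varphi(v)]=\mathbb E[\bar g\,\varphi(v)]. \tag{12}
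$$

Define $\Phi(g)=\mathbb E[gc]+\mathbb E[\bar g\log\bar g]$. The sampler has $\mathbb E_qc=\mathbb E[g_Tc]$ and, by (12), $\bar f_q(X_v)=\mathbb E[\bar g_T\mid X_v]$. Jensen's inequality gives

$$
\mathcal F(q)\le\Phi(g_T). \tag{13}
$$

### G.2 Descent

Write $\mathcal D(g\|g')=\mathbb E[g\log(g/g')]$. For any rule $g$, equations (4) and (12) give

$$
\mathcal D(g\|g_t)-\mathcal D(g\|g_{t+1})=-\Phi(g)+\mathcal D(\bar g\|\bar g_t)-\mathbb E\log Z_t. \tag{14}
$$

Taking $g=g_{t+1}$ and applying the log-sum inequality around $v$ yields

$$
-\mathbb E\log Z_t=\Phi(g_{t+1})+\mathcal D(g_{t+1}\|g_t)-\mathcal D(\bar g_{t+1}\|\bar g_t)\ge\Phi(g_{t+1}).
$$

Rules and their vertex averages have mean one, so all these divergences are nonnegative. Hence (14) implies

$$
\Phi(g_{t+1})-\Phi(g)\le\mathcal D(g\|g_t)-\mathcal D(g\|g_{t+1}).
$$

The choice $g=g_t$ shows that $\Phi(g_t)$ is nonincreasing. Summing over $t<T$ then gives

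$$
\Phi(g_T)\le\Phi(g)+\frac{\mathcal D(g\|1)}T. \tag{15}
$$

### G.3 Approximating a Competitor

Fix $Q$ with $f_Q\le B$, and put $f(e)=f_Q(X_v,Y_u)$. Let $\hat f(u)$ be the average of $f$ around $u$. Then

$$
g=\frac f{\max(1,\hat f)}+(1-\hat f)_+
$$

is a rule with $g\le B+1$. In particular, $\mathcal D(g\|1)\le\log(B+1)$.

Given the label of a vertex, the $d$ values of $f$ around it are independent and identically distributed. Their mean is $1$ at $u$ and $\bar f_Q(X_v)$ at $v$. Since $\mathbb Ef^2\le B$, the Cauchy–Schwarz and triangle inequalities give

$$
\mathbb E|g-f|=\mathbb E|\hat f-1|\le\xi,\qquad\mathbb E|\bar g-\bar f_Q(X_v)|\le2\xi.
$$

The first bound implies $\mathbb E[gc]\le\mathbb E_Qc+A\xi$.

Let $\psi(a)=a\log a$. Convexity and superadditivity give, for $a,b\in[0,B+1]$,

$$
\psi(a)-\psi(b)\le\big(1+\log(B+1)\big)(a-b)_+-\psi\big((b-a)_+\big).
$$

Apply this with $a=\bar g$ and $b=\bar f_Q(X_v)$. Both have mean one, so $\mathbb E(a-b)_+=\mathbb E(b-a)_+=:s\le\xi$. By Jensen's inequality,

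$$
\mathbb E\psi(\bar g)-\mathrm{KL}(\bar Q\|p_0)\le s\Big(1+\log\frac{B+1}s\Big)\le\xi\Big(1+\log\frac{B+1}\xi\Big),
$$

because the middle expression is increasing on $[0,B+1]$. Consequently,

$$
\Phi(g)\le\mathcal F(Q)+\xi\Big(A+1+\log\frac{B+1}\xi\Big).
$$

Combine this with (13) and (15), and take the infimum over $Q$. ∎
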